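# Blind Separation of Circular and Phase-Locked Sources as a Linear Problem, Using the Huber M-Estimator Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that each update of the complex FastICA algorithm supplies a linear equation satisfied by the projectors onto circular sources, and that with the Huber cost these equations are complete. We consider square, invertible, noise-free mixtures whose source distribution is unchanged when the source phases advance at distinct rates. Examples are sources with independent uniform phases and arbitrarily dependent amplitudes, and phase-locked harmonics. For finite-power sources and any Huber threshold, one null space and one eigendecomposition recover the mixing matrix whenever it is identifiable from snapshots known up to a phase. For almost surely nonzero sources whose mixture is identifiable from snapshot directions, a normalized version needs no moments and ignores arbitrary snapshot gains. From $N$ independent snapshots with a small fraction $\varepsilon$ of adversarial outliers, its error is $O(N^{-1/2}+\varepsilon)$, with a constant polynomial in the dimension and three conditioning parameters. We also determine exactly when dependent sources with $q$-fold phase symmetry, $q\ge3$, are identifiable.

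## 1 Introduction

In complex-valued blind source separation (BSS), the measurements are

$$x(k)=As(k),\tag{1}$$

where $A$ is an unknown invertible $m\times m$ matrix, $m\ge2$. One seeks $B$ such that

$$y(k)=Bx(k)\tag{2}$$

recovers the sources. That is, $BA$ should be *monomial*, with one nonzero entry in each row and column. We write $j=\sqrt{-1}$.

Chao and Douglas [1] placed the Huber cost in the complex FastICA algorithm of [2], aiming at a robust method that needs neither tuning nor knowledge of the source distributions. They showed that each of the two factors in their local stability condition is nonzero for some threshold, and they recommended randomizing the threshold. Local stability does not give separation from an arbitrary start. Real FastICA can have spurious attractors [3], and the global result of [4] needs a sign condition on the contrast. Other methods have polynomial guarantees [5, 6], but these rely on independence, as does the complex identifiability theory of [7].

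Symmetry is known to replace independence in some real-valued problems. It gives estimating functions for sources with dependent variances [8] and adaptive algorithms for two dependent sources [9]. It also gives identifiability under a genericity condition on a moment or cumulant tensor [10].

The sign changes of real sources form a discrete group. The phase rotations of complex sources form a continuous one, and this makes separation a linear problem. We use the Huber update with a random threshold as a measurement instead of iterating it, and prove the following.

- These measurements determine every continuous unitary symmetry of the data, taken up to a phase (Theorem 1). They therefore solve the separation problem described in the abstract, with no stability condition and no assumption of independence or of a density (Theorem 2).
- For $q$-fold phase symmetry, the only obstruction to identifiability is a spherical pair of sources, apart from four explicit exceptions with $q\le5$ (Theorem 3).
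- A finite-sample version runs in polynomial time and tolerates unknown gains and outliers (Theorem 4).

Several ingredients have precedents. The analytical constant modulus algorithm [11] computes a null space and then diagonalizes it, for sources of constant modulus. Lie PCA [12] finds the symmetry algebra of a manifold as a null space, using estimated tangent spaces. Symmetry groups are used to discuss BSS identifiability in [13] and for blind recovery in [14]. Our normalization is Tyler's [15], and we analyze it by the convexity and scaling arguments familiar from [16]. Studying reflections two at a time is classical in the theory of complex reflection groups [17].

## 2 Source Models and Normalization

We call the source vector $s$

- *phase-diverse* if, for some $K=\mathrm{diag}(\nu_1,\dots,\nu_m)$ with distinct real entries, $e^{j\phi K}s$ has the law of $s$ for all real $\phi$;
- *circular* if multiplying any one entry by any unit-modulus constant preserves the joint law;
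- *$q$-symmetric*, for an integer $q\ge3$, if multiplying any one entry by $\omega=e^{2\pi j/q}$ preserves the joint law.

Circular sources belong to both of the other classes. The rates $\nu_i$ need not be known. Independent square QAM signals are 4-symmetric. Throughout, no source is almost surely zero.

A pair $(s_i,s_l)$ is *spherical* if, after rescaling the sources, every $2\times2$ unitary transformation of this pair preserves the law of the whole vector $s$.

In all three classes the off-diagonal second moments vanish when they exist. We use either of two normalizations.

**(W) Whitening.** Assume $E\|s\|^2<\infty$. Set $v=Px$ with $E\{vv^H\}=I$, and let $z$ be $s$ rescaled to unit powers. Then $v=Uz$, where $U=PA$ is unitary.

**(T) Tyler's normalization.** Assume that all $s_i\neq0$ almost surely. Set $v=Px/\|Px\|$ with $E\{vv^H\}=I/m$. No moments are needed.

**Lemma 1:** *Let $s$ be phase-diverse or $q$-symmetric, with almost surely nonzero entries. The sources can be rescaled so that $z=s/\|s\|$ has $E\{zz^H\}=I/m$. Then*

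$$J(S)=E\{z^HS^2z-(z^HSz)^2\}\ge\sigma\|S\|_F^2\tag{3}$$

*for some $\sigma>0$ and all traceless Hermitian $S$. Every $P$ satisfying (T) makes $PA$ a positive multiple of a unitary matrix $U$, so that $v=Uz$.*

The scale factors are absorbed into the columns of $A$ from now on. Division by $\|s\|$ destroys independence, but it preserves each of the three symmetries. All proofs are in the Appendix.

## 3 A Linear Algorithm Based on the Huber M-Estimator Cost

For a threshold $\theta>0$, the cost of [1] and its clipping function are

$$G(u)=\begin{cases}u/2,&u<\theta^2\\ \theta\sqrt u-\theta^2/2,&u\ge\theta^2,\end{cases}\qquad \psi(y)=y\min(1,\theta/|y|).\tag{4}$$

Put

$$t(w)=E\{v\,\overline{\psi(w^Hv)}\},\qquad C(w)=\frac j2\left(t(w)w^H-w\,t(w)^H\right).\tag{5}$$

Up to conjugation of $w$, the FastICA update of [1] is $2t(w)$ minus a real multiple of $w$. That multiple cancels in (5), so one update yields $C(w)$. For Hermitian $H$, define

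$$Q(H)=E_w\{(\mathrm{tr}\,HC(w))^2\},\qquad \mathcal N=\{H:Q(H)=0\},\tag{6}$$

where $w$ is a standard circular Gaussian vector. Using $w$ with threshold $\theta$ is equivalent, up to scale, to using $w/\|w\|$ with threshold $\theta/\|w\|$. Thus (6) randomizes the threshold.

**Theorem 1:** *Let $v$ be any random vector with $E\|v\|<\infty$, and let $\theta>0$ be arbitrary. Then $H\in\mathcal N$ if and only if $e^{j\tau H}vv^He^{-j\tau H}$ has the law of $vv^H$ for every real $\tau$.*

So $\mathcal N$ does not depend on $\theta$. It is the solution space of the linear equations $\mathrm{tr}\,HC(w)=0$, and almost surely finitely many random probes $w$ determine it.

**Theorem 2:** *Let $s$ be phase-diverse and normalized by (W) or (T). Exactly one of the following holds.*

*(i) $U^HHU$ is diagonal for every $H\in\mathcal N$. A standard Gaussian element of $\mathcal N$ then almost surely has distinct eigenvalues, and its eigenvector matrix $W$ gives a separating matrix $B=W^HP$.*

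*(ii) For some non-monomial unitary $M$, the mixtures $AMs$ and $As$ have the same law up to a snapshot phase in case (W), or up to a snapshot gain in case (T).*

*For circular sources, (ii) holds if and only if $z$ has a spherical pair. Otherwise $\dim\mathcal N=m$.*

The procedure therefore succeeds whenever any method using the same information can. For circular sources, (W) discards no information. A single circular source can also be extracted when the others have no symmetry at all.

**Corollary 1:** *Let $x=a_0s_1+n$ have finite, nonsingular covariance, with $n$ confined to a hyperplane not containing $a_0$. Suppose that the phase of $s_1$ is uniform and independent of $(|s_1|,n)$. Whiten $x$ and put $a=Pa_0/\|Pa_0\|$. Then $Q(aa^H)=0$. Unless the law of $vv^H$ is invariant under the unitary group of a plane containing $a$, the vector $a$ is almost surely an eigenvector, with a simple eigenvalue, of a standard Gaussian element of $\mathcal N$.*

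Table 1 gives the sample version with normalization (T). It takes $d=\dim\mathcal N$ as an input, with $d=m$ for identifiable circular sources.

**Table 1.** Linear separation algorithm

| Step | Operation |
|---|---|
| 1 | Start from $P=I$. Form $v(k)=Px(k)/\Vert Px(k)\Vert$ and $R=N^{-1}\sum_kv(k)v(k)^H$. Replace $P$ by $R^{-1/2}P$ and repeat until $\Vert R-I/m\Vert_F\le N^{-1/2}$. |
| 2 | Draw independent standard circular Gaussian probes $w_1,\dots,w_L$. Compute $\hat C(w_n)$ from (5) using sample averages. |
| 3 | Let $\hat{\mathcal N}$ be the span of the $d$ lowest eigenvectors of the form $L^{-1}\sum_n(\mathrm{tr}\,H\hat C(w_n))^2$. |
| 4 | Draw a standard Gaussian $H\in\hat{\mathcal N}$, compute its unitary eigenvector matrix $W$, and return $B=W^HP$. |

## 4 On Identifiability and Robustness

Digital constellations usually have only a finite phase symmetry. For $q$-symmetric sources, call $A$ *identifiable* if $A^{-1}A'$ is monomial whenever $A's'$ has the law of $As$, with $A'$ invertible and $s'$ also $q$-symmetric. The definition for circular sources is analogous. For a unit vector $a$, let

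$$R_a=I+(\omega-1)aa^H.\tag{7}$$

**Theorem 3:** *Let $s$ be circular or $q$-symmetric. No independence or moments are assumed.*

*(a) In the circular case, and for $q\ge6$, $A$ is identifiable if and only if $s$ has no spherical pair.*

*(b) For $q=3,4,5$, identifiability fails if and only if, after permuting the sources and rescaling them by complex constants, $R_a$ preserves the law of $s$ for a vector $a$ in the following list, padded with zeros:*

| $q$ | $a^T$ |
|---|---|
| 3 | $(1,\sqrt2)/\sqrt3$ or $(1,1,1)/\sqrt3$ |
| 4 | $(1,1)/\sqrt2$ |
| 5 | $(\sqrt p,\sqrt{1-p})$, where $p=(1+1/\sqrt5)/2$ |

*Each of the four cases occurs for a finite alphabet, and hence without a spherical pair.*

For $q$-symmetric sources, Table 1 can be used with the quartic cost $G(u)=u^2/4$ and $\psi(y)=|y|^2y$. The next result makes the conditioning explicit for both costs. Under (T), put $M_{il}=E\{|z_i|^2|z_l|^2\}$ and

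$$D_{il}=2(M_{ii}-2M_{il})^2+2(M_{ll}-2M_{il})^2+4\sum_{p\ne i,l}(M_{ip}-M_{lp})^2.\tag{8}$$

**Proposition 1:** *Under (T), use the Huber cost with circular sources or the quartic cost with $q$-symmetric sources. In the basis $U$,*

$$Q(H)=\sum_{i\ne l}\lambda_{il}^2|H_{il}|^2,\qquad\lambda_{il}^2\ge c_G^2D_{il}.\tag{9}$$

*Here $c_G=\frac\theta8\int_{\theta^2}^\infty\sqrt u\,e^{-u}du$ for the Huber cost and $c_G=\frac12$ for the quartic cost. In (3), one may take $\sigma=\frac m4\min_{i\ne l}M_{il}$.*

Our finite-sample bound involves $\sigma$ and two further parameters. Let $\lambda^2$ be the smallest positive eigenvalue of $Q$. In the basis $U$, let

$$\kappa=2^{-1/2}\min_{i\ne l}\|\Pi_{\mathcal N}(e_ie_i^H-e_le_l^H)\|_F,$$

where $\Pi_{\mathcal N}$ is the orthogonal projector onto $\mathcal N$. Note that $\kappa=1$ when $\mathcal N$ consists of all diagonal matrices. Put $b=m+3$ for the Huber cost and $b=3(m+7)^2$ for the quartic cost.

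**Theorem 4:** *Let $x(k)=c(k)As(k)$ for $k=1,\dots,N$. The $s(k)$ are i.i.d. with almost surely nonzero entries, and the gains $c(k)\ne0$ are arbitrary. An adversary who sees the data, but not the algorithm's random draws, replaces at most $\varepsilon N$ snapshots by nonzero vectors. Assume one of the following:*

*(a) $s$ is phase-diverse, case (i) of Theorem 2 holds under (T), and the Huber cost is used with any $\theta>0$;*

*(b) $s$ is $q$-symmetric, all $D_{il}>0$, and the quartic cost is used.*

*Then $\sigma,\lambda,\kappa>0$. For $0<\beta<1/7$, put*

$$\delta=\varepsilon+\frac1{\sqrt{\beta N}},\qquad\rho=\frac{34\,m^{5/2}\,b\,\delta}{\beta^{3/2}\sigma\lambda\kappa}.\tag{10}$$

*Suppose that $\rho\le1/2$ and $L\ge4b^4/(\beta\lambda^4)$. With probability at least $1-7\beta$, Step 1 of Table 1 stops within $2N(1+2\log\mathrm{cond}\,A)$ updates, and every row of a positive multiple of $BA$ is within distance $\rho$ of the corresponding row of a unitary monomial matrix.*

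The gains may depend on the sources, so impulsive or adversarial scaling of every snapshot has no effect. We have not optimized the powers of $m$.

## 5 Examples

*Independent sources.* If an independent pair is spherical, its joint characteristic function both factors and depends only on $|\xi_1|^2+|\xi_2|^2$. The pair is then Gaussian. Theorem 2 with (W) thus separates every finite-power mixture of independent circular sources with at most one Gaussian, for every threshold.

Theorem 3 also contains the classical identifiability theorem. For nonconstant independent sources and independent snapshots, $\sum_{k=0}^5e^{2\pi jk/6}x(k)$ is a 6-symmetric mixture. By Cramér's theorem, a spherical pair in it requires two Gaussian sources.

*Gaussian sources with a common envelope.* Let $s_i=re^{j\phi_i}$, with independent uniform phases and one shared unit-power Rayleigh amplitude $r$. Each source is exactly Gaussian, so the stability condition of [1] fails for every cost. Here $M_{il}=1/m^2$, and Theorem 4 applies with $\lambda\ge2c_G/m^2$, $\sigma=1/(4m)$ and $\kappa=1$.

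*Dependent variances.* Let $s_i=r_in_i$, where the $n_i$ are i.i.d. circular Gaussian and independent of the positive vector $r$. The characteristic function of $\log|n_i/n_l|$ has no zeros. It follows that a pair is spherical, in $s$ or in $z$, exactly when $r_i/r_l$ is constant. This is the separability condition for nonstationary sources in [18], obtained here without knowing which snapshots share a variance profile.

*Phase-locked sources.* Let $s$ be phase-diverse, with all $|s_i|$ equal to a common positive envelope. For instance, $s_i=re^{ji\phi}$ are the harmonics of a single uniform phase. Under (T), all $|z_i|$ are constant, so any $H\in\mathcal N$ makes

$$\sum_{l\ne i}H_{il}\bar z_iz_le^{j(\nu_l-\nu_i)\phi}$$

real for all $\phi$. For the smallest $\nu_i$, all of these frequencies are positive, so the coefficients vanish. By induction $H$ is diagonal, and Theorem 4(a) applies.

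*An exceptional constellation.* Take the 24 equally likely points $(j^k,0)$, $(0,j^k)$ and $\frac{1+j}2(j^k,j^l)$. This law is 4-symmetric. It is also invariant under $R_a=\frac{1+j}2\begin{pmatrix}1&j\\j&1\end{pmatrix}$, so its mixtures are not identifiable.

## 6 Conclusions

For circular and, more generally, phase-diverse sources, randomized Huber updates reduce separation to linear algebra, and every threshold works. Independence and non-Gaussianity are replaced by a necessary and sufficient symmetry condition. Two limitations remain. Additive noise with unknown covariance is not treated. For finite $q$, the identifiability criterion is exact, but our algorithmic guarantee needs the additional condition $D_{il}>0$.

## 7 Appendix

**Proof of Lemma 1:** Put $p_i=|s_i|^2/\|s\|^2$, and minimize $E\log\sum_ie^{d_i}p_i$ subject to $\sum d_i=0$. Choose $\zeta>0$ with $\Pr(\min p_i<\zeta)\le1/(2m)$. Since $\min d_i\ge-(m-1)\max d_i$, the objective is at least $\frac12\max d_i+\log\zeta$. A minimizer therefore exists. After rescaling by $e^{d_i/2}$, stationarity gives $E|z_i|^2=1/m$. The off-diagonal moments vanish by symmetry.

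If $J(S)=0$, every point in the support of $z$ is an eigenvector of $S$. Take such a point with nonzero entries. In the phase-diverse case its orbit under $e^{j\phi K}$ is connected, so the orbit lies in one eigenspace. The orbit spans $\mathbb C^m$ because the $\nu_i$ are distinct. In the $q$-symmetric case, the points $R_{e_i}z$ are not orthogonal to $z$, so they lie in its eigenspace, and together with $z$ they span $\mathbb C^m$. In both cases $S$ is scalar and hence zero. Compactness gives (3).

For any law of unit vectors $z$, put $\alpha=\|S\|_F$ and $f(r)=E\log(z^He^{rS}z)$. Then $f''(r)$ is the expected variance of the eigenvalues of $S$ under exponentially tilted weights. Each tilted weight is at least $e^{-2\alpha r}$ times the original one. Therefore

$$f''(r)\ge e^{-2\alpha r}J(S),\qquad f'(1)-f'(0)\ge\frac{J(S)}{1+2\alpha}.\tag{11}$$

Write $PA=cUe^{S/2}$ with $c>0$, $U$ unitary and $S$ traceless Hermitian. We have

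$$f'(0)=\mathrm{tr}(S\,E\{zz^H\}),\qquad f'(1)=\mathrm{tr}(SU^HE\{vv^H\}U).\tag{12}$$

Under (T) both vanish, so $S=0$. ∎

**Proof of Theorem 1:** Let $\Phi(w)=E\,G(|w^Hv|^2)$. Since $dG(|y|^2)=\mathrm{Re}(\overline{\psi(y)}\,dy)$, dominated convergence gives

$$\frac d{d\tau}\Phi(e^{-j\tau H}w)\Big|_{\tau=0}=-\mathrm{Im}(w^HHt(w))=\mathrm{tr}\,HC(w).\tag{13}$$

The right side is continuous in $w$. Thus $Q(H)=0$ exactly when $\Phi$ is invariant under every $e^{-j\tau H}$.

The function $\Phi$ depends only on the law of $vv^H$, and it remains to show that it determines this law. With $y=w^Hv$, we have $r^2\Phi(w/r)=E\,G_{r\theta}(|y|^2)$, where the subscript denotes the threshold. Moreover,

$$\partial_\theta E\,G_\theta(|y|^2)=E(|y|-\theta)_+.$$

Hence $\Phi$ determines the law of $|w^Hv|$ for every $w$. If $\phi$ is uniform and independent of $v$, this determines the law of each $w^He^{j\phi}v$. The Cramér–Wold theorem gives the law of $e^{j\phi}v$, and so that of $vv^H$. ∎

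**Proof of Theorem 2:** Work in the basis $U$. Theorem 1 gives $K\in\mathcal N$.

If $\mathcal N$ is diagonal, no difference $H_{ii}-H_{ll}$ vanishes identically on it, which proves (i). In this case any unitary symmetry $M$ of the law of $zz^H$ has $MKM^H\in\mathcal N$. This matrix is then diagonal, so $M$ is monomial and (ii) fails.

If some $H\in\mathcal N$ is not diagonal, then $M=e^{j\tau H}$ is non-monomial for small $\tau\neq0$, and (ii) holds.

For circular sources, $\mathcal N$ contains all diagonal matrices and is invariant under conjugation by diagonal unitaries. Let $\mathcal H_{il}$ be the real plane of Hermitian matrices supported on the entries $(i,l)$ and $(l,i)$. These planes are irreducible and mutually inequivalent under that action. So $\mathcal N$ is the sum of the diagonal matrices and some of the planes.

By Theorem 1, $\mathcal H_{il}\subset\mathcal N$ exactly when the unitary group of the pair preserves the law of $z$. This is sphericity. Indeed, because $E\{zz^H\}$ is scalar, any rescaling that makes the pair spherical has equal moduli on it. ∎

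**Proof of Corollary 1:** The two terms of $x$ are uncorrelated, so whitening makes their ranges orthogonal. Theorem 1 gives $F=aa^H\in\mathcal N$. It also shows that $j\mathcal N$ is the Lie algebra of a closed subgroup of the unitary group.

For $H\in\mathcal N$, put $u=(I-F)Ha$. Taking commutators with $F$ twice shows that $j(au^H-ua^H)$ and $au^H+ua^H$ lie in $\mathcal N$. If $u\ne0$, these matrices and $F$ generate the unitary group of $\mathrm{span}(a,u)$, which is excluded. Thus $a$ is an eigenvector of every $H\in\mathcal N$. The independent Gaussian component of $H$ along $F$ makes its eigenvalue almost surely simple. ∎

**Proof of Theorem 3:** In the circular case, take $q=6$ below. Let $\Gamma$ be the group of matrices preserving the law of $s$.

By symmetry, $u^Hs=0$ almost surely implies $\bar u_is_i=0$ almost surely for each $i$, so $u=0$. It follows that $\Gamma$ is closed and consists of invertible matrices. It is also bounded. Otherwise, a limit of matrices $M_n/\|M_n\|$ with $\|M_n\|\to\infty$ would be a nonzero matrix annihilating $s$.

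The compact group $\Gamma$ preserves a positive Hermitian form. This form is diagonal because every $R_{e_i}$ lies in $\Gamma$. After rescaling, we may assume that $\Gamma$ is unitary.

Suppose that $M=A^{-1}A'$ is not monomial for a second representation. Then $\Gamma$ contains each $MR_{e_l}M^{-1}$. This matrix is unitary, so it equals $R_a$ with $a$ proportional to $Me_l$. For some $l$, the vector $a$ has at least two nonzero entries.

Fix $i$ with $a_i\ne0$. The closed group $\Gamma_i$ generated by $R_{e_i}$ and $R_a$ acts on the plane $\mathrm{span}(e_i,a)$ and fixes its orthogonal complement. Modulo scalars, the unitary group of this plane is $SO(3)$. The two generators become rotations of order $q$ about distinct axes, at an angle $\varphi$ given by

$$|a_i|^2=(1+\cos\varphi)/2.\tag{14}$$

The closed subgroups of $SO(3)$ with two distinct axes of order at least three are the tetrahedral, octahedral and icosahedral groups, and $SO(3)$ itself.

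*Case 1: the image is $SO(3)$ for some $i$.* Taking commutators shows that $\Gamma$ contains $SU(2)$ of the plane. Its Lie algebra therefore contains $X=e_iu^H-ue_i^H$, where $u=a-a_ie_i$. Choose $l$ with $u_l\ne0$. Then $X-R_{e_l}XR_{e_l}^H$ is a nonzero element of $j\mathcal H_{il}$. Because $\omega$ is not real, a further conjugation by $R_{e_l}$ yields the whole plane $j\mathcal H_{il}$, which generates $SU(2)$ on $(s_i,s_l)$.

This group is transitive on spheres. So, given the other sources and its own norm, the pair is uniform on a sphere. The pair is spherical, and the invariances listed in (b) hold as well.

*Case 2: every image is polyhedral.* Then $q\le5$. The angles between polyhedral axes and (14) leave the following values for a nonzero $|a_i|^2$:

$$q=4:\ \tfrac12;\qquad q=5:\ \tfrac{1\pm1/\sqrt5}2;\qquad q=3:\ \tfrac13,\ \tfrac23,\ \tfrac{3\pm\sqrt5}6.$$

These values sum to one over the support of $a$. Irrational values must occur in conjugate pairs, and each such pair already sums to one. We obtain the listed patterns, together with the pattern $\left(\frac{3+\sqrt5}6,\frac{3-\sqrt5}6\right)$ for $q=3$.

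In this last case the image is icosahedral, and so is transitive on the vertices of a dodecahedron. One vertex has $\cos\varphi=-1/3$. Conjugating $R_{e_i}$ therefore gives a reflection in $\Gamma$ with the pattern $(\frac13,\frac23)$. Finally, rescaling by unit-modulus constants makes the entries of $a$ nonnegative.

Conversely, a spherical pair or a listed invariance gives $R_a\in\Gamma$ for some $a$ with at least two nonzero entries. Since $\omega$ is not real, $R_a$ is not monomial. Thus $AR_a$ is a second mixing matrix.

For the last assertion, $R_a$ and the $R_{e_i}$ on the support of $a$ generate a finite group in each listed case. In dimension two, the group has a polyhedral image and its determinants are powers of $\omega$. In dimension three, it permutes the twelve lines through the $e_i$ and the vectors $(1,\omega^k,\omega^l)$, again with such determinants. These are the groups $G_5$, $G_{25}$, $G_8$ and $G_{16}$ of [17]. The uniform law on a nonzero orbit is the required example. ∎

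**Proof of Proposition 1:** For $q\ge3$, the moment $E\{z_iz_l\bar z_p\bar z_r\}$ vanishes unless $\{i,l\}=\{p,r\}$ as multisets. In both cases of the proposition, $\Phi$ is therefore invariant under diagonal unitaries. By (13), $Q$ vanishes on diagonal matrices and is invariant under conjugation by diagonal unitaries. The decomposition into the planes $\mathcal H_{il}$ gives the form (9).

Let $L_n$ be the Laguerre polynomials. The Hille–Hardy formula states that standard circular Gaussians $y,y'$ with correlation $\varrho$ satisfy

$$E\{L_n(|y|^2)L_{n'}(|y'|^2)\}=\delta_{nn'}|\varrho|^{2n}.$$

Expand $G=\sum c_nL_n$, and put $T_n(\tau)=E\{(e^{j\tau H}zz^He^{-j\tau H})^{\otimes n}\}$. Then

$$E_w\{(\Phi(e^{-j\tau H}w)-\Phi(w))^2\}=\sum_nc_n^2\|T_n(\tau)-T_n(0)\|_F^2.$$

Divide by $\tau^2$, keep the term $n=2$, and let $\tau\to0$. This gives $Q(H)\ge c_2^2\|T_2'(0)\|_F^2$. Integration by parts gives $c_2=\frac12\int_0^\infty G''(u)u^2e^{-u}du$, so $|c_2|=c_G$.

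On symmetric tensors, $T_2(0)$ is diagonal, with eigenvalues $M_{ii}$ and $2M_{il}$. For $H=e_ie_l^H+e_le_i^H$, the operator $H\otimes I+I\otimes H$ couples the index pair $il$ to $ii$ and $ll$ with coefficient $\sqrt2$. It couples $ip$ to $lp$ with coefficient 1. Hence $\|T_2'(0)\|_F^2=2D_{il}$, while $Q(H)=2\lambda_{il}^2$.

Finally, $\sum_lM_{il}=1/m$ gives

$$J(S)=\sum_{i<l}M_{il}(S_{ii}-S_{ll})^2+\sum_{i\ne l}(1/m-M_{il})|S_{il}|^2.$$

Let $\mu=\min_{i\ne l}M_{il}$. For traceless $S$, the first sum is at least $m\mu\sum S_{ii}^2$. For $i\ne l$ we have $M_{il}\le1/(2m)$, and also $(m-1)\mu\le1/m$. Thus $1/m-M_{il}\ge m\mu/4$. ∎

**Proof of Theorem 4:** Lemma 1, Theorem 2 and Proposition 1 show that $\mathcal N$ is diagonal in the basis $U$ and that $\sigma,\lambda,\kappa>0$. All statistics in Table 1 depend only on the complex line through each snapshot, so the gains can be dropped.

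Let $\Lambda(w)=\|w\|$ for the Huber cost and $\Lambda(w)=3\|w\|^3$ for the quartic cost. On unit vectors, $z\mapsto z\,\overline{\psi(w^Hz)}$ is bounded by $\Lambda$ and is $2\Lambda$-Lipschitz. Gaussian moments give

$$E\{\|w\|^4\Lambda^4\}\le b^4,\qquad\|C(w)\|_F\le\|w\|\Lambda.$$

In particular $\lambda\le b$. Also $\sigma\le1/m$ and $\kappa\le1$. Put $\eta=34b\delta/(\sigma\lambda)$. The assumption $\rho\le1/2$ implies $\eta\le\kappa/11$ and $\delta\le\sigma/100$.

*Step 1: normalization.* Let $\tilde z(k)$ be the normalized vectors $A^{-1}x(k)$, outliers included. By Chebyshev's inequality, with probability at least $1-2\beta$ the sample means of $\tilde z\tilde z^H$ and $(\tilde z\tilde z^H)^{\otimes2}$ are both within $2\delta$ of their population values in Frobenius norm. The empirical version of $J(S)$ is then at least $(\sigma-4\delta)\alpha^2\ge\sigma\alpha^2/2$, where $\alpha=\|S\|_F$.

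Write the output of Step 1 as $PA=cUe^{S/2}$, which now defines $U$. Apply (11) and (12) to the empirical law. They give $\sigma\alpha^2/(2+4\alpha)\le3\delta\alpha$, and so

$$\alpha\le7\delta/\sigma.\tag{15}$$

Up to a phase, $U^Hv(k)$ is within $\alpha/2$ of $\tilde z(k)$.

To bound the number of updates, rescale so that $|\det A|=|\det P|=1$, and put $\Psi(P)=N^{-1}\sum_k\log\|Px(k)\|^2$. The snapshots span $\mathbb C^m$, so $R$ is invertible. By Jensen's and Pinsker's inequalities, an update changes $\Psi$ by at most

$$m^{-1}\log\det(mR)\le-\tfrac12\|R-I/m\|_F^2<-\frac1{2N}.$$

For the empirical law, $\Psi(P)-\Psi(A^{-1})=f(1)-f(0)$. By convexity this is at least $-2\delta$ when $\alpha\le1$. When $\alpha=1$, (11) shows that it is at least $-2\delta+\sigma/(4e^2)>0$, and by convexity it remains positive for $\alpha>1$. Hence $\Psi\ge\Psi(A^{-1})-1$. Since $\Psi(I)\le\Psi(A^{-1})+2\log\mathrm{cond}\,A$, the stated count follows.

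*Step 2: the null space.* Work in the basis $U$. The rotated probes are still Gaussian and independent of the data. Define

$$(VH)_n=L^{-1/2}\,\mathrm{tr}\,HC(w_n),$$

where $C$ is computed from the law of $z$, and define $\hat V$ in the same way from $\hat C$. Then $V$ vanishes on $\mathcal N$.

Let $e(w)$ be the error in the sample mean for $t(w)$ computed from the uncorrupted $z(k)$, so that $E\,e(w)^2\le\Lambda(w)^2/N$. By the inequalities of Chebyshev and Markov, each of the following holds with probability at least $1-\beta$:

$$\|V^*V-Q\|\le\frac{\lambda^2}2,\qquad\frac1L\sum_n\|w_n\|^2\Lambda(w_n)^2\le2b^2,\qquad\frac1L\sum_n\|w_n\|^2e(w_n)^2\le b^2\delta^2.$$

Normalization error and outliers add at most $(\alpha+2\varepsilon)\Lambda$ to the error in $t(w)$. By (15),

$$\Delta:=\|\hat V-V\|\le\sqrt2\,b(\alpha+2\varepsilon)+b\delta\le12b\delta/\sigma.$$

By the min–max principle, every unit $H\in\hat{\mathcal N}$ has $\|\hat VH\|\le\Delta$, and hence $\|VH\|\le2\Delta$. On $\mathcal N^\perp$, the singular values of $V$ are at least $\lambda/\sqrt2$. So $H$ is within $2\sqrt2\Delta/\lambda\le\eta$ of $\mathcal N$. The two spaces have equal dimension, and therefore $\|\Pi_{\hat{\mathcal N}}-\Pi_{\mathcal N}\|\le\eta$.

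*Step 3: the eigenvectors.* For the Gaussian $H\in\hat{\mathcal N}$, each difference $H_{ii}-H_{ll}$ has standard deviation at least $\sqrt2(\kappa-\eta)\ge\kappa$. With probability at least $1-\beta$, all of these differences exceed $g=2\beta\kappa/m^2$ in modulus.

Since $d\le m$, we also have $\|H\|_F\le\sqrt{m/\beta}$ with probability at least $1-\beta$. The off-diagonal part $H_{\rm off}$ then has norm at most

$$\eta\sqrt{m/\beta}=\rho g/2\le g/4.$$

By Weyl's inequality, the eigenvalues of $H$ can be labeled so that $|\ell_i-H_{ii}|\le g/4$. The unit eigenvector $h_i$ satisfies $(\mathrm{diag}\,H-\ell_iI)h_i=-H_{\rm off}h_i$. Its component orthogonal to $e_i$ therefore has norm at most $2\rho/3$. So $h_i$ is within $2\sqrt2\rho/3$ of a unit-modulus multiple of $e_i$.

The rows of $BA/c$ are the vectors $h_i^He^{S/2}$, and $\|e^{S/2}-I\|\le\alpha\le\rho/25$. The error in each row is thus at most $\rho$. The seven exceptional events have total probability at most $7\beta$. ∎
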